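# A SHORT CORRECTNESS PROOF FOR THE SYLVA–CREMA ENUMERATION OF NON-DOMINATED VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the Sylva–Crema algorithm that directs its search through an auxiliary binary problem. On a multiple objective mixed integer linear program with a bounded feasible set, and for any positive weights and steps, the algorithm stops and returns only non-dominated vectors. With integer variables, integer costs and unit steps, it returns all of them. The proof uses only the pigeonhole principle and one direct check of the binary constraints, and it treats both versions of the algorithm at once.

**Keywords.** Multiple Objective Programming, Integer Programming, Non-dominated Vectors, Finite Termination.

**Mathematics Subject Classification.** 90C10, 90C11, 90C29.

## 1. Introduction

The non-dominated vectors of a Multiple Objective Integer Linear Programming (MOILP) problem are often generated one at a time, by asking each new vector to beat every known one in some objective. This idea goes back to Klein and Hannan [7], and Sylva and Crema expressed it through binary variables in [10].

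In [11] they moved these variables to an auxiliary problem, which chooses the objectives to improve and records the choices that have failed. For a bounded feasible set and positive steps, they proved that the algorithm stops, even with continuous variables (Prop. 3). For integer variables, integer costs and unit steps, they proved that it finds every non-dominated vector (Prop. 4), also when order constraints are added (Prop. 5). We know of no other proof for this algorithm.

In this paper we prove all these statements by a shorter argument. The termination proof in [11] builds three kinds of auxiliary regions and compares their measures. Here it is enough that no two outputs share a cell of a grid. Completeness is proved in [11] by contradiction, with a further argument for the order constraints. Here we read the binary variables as true or false statements about a feasible point, and a single check covers both versions. For arbitrary positive steps, the same check shows that every feasible objective vector is less than one step above some output, a guarantee not stated in [11].

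The ingredients have earlier sources. The separation between outputs, the counting of failed tests and, for unit steps, the binary vector attached to a feasible point all appear in [11]. Counting grid cells is a standard device for approximate Pareto sets [8, 9]. Our contribution is the reduction of the proof to these elements.

Related methods are analysed by Klamroth *et al.* [6], Ehlers [4] and Joswig and Loho [5]. They keep an explicit list of the corners of the unexplored region, whose update must be shown to be correct. This gives good bounds on the number of subproblems, but it concerns different algorithms and is not needed here. Coverage guarantees for other procedures are given in [1, 3].

## 2. Theoretical basis and algorithm

We consider the problem

$$(P):\ \text{“max”}\ \{Cx:\ x\in F(P)\},\qquad F(P)=\{x\in\mathbb R^n:\ Ax\le b,\ x\ge 0,\ x_j\in\mathbb Z\ \text{for } j\in J\},$$

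where $C\in\mathbb R^{p\times n}$ and $J\subseteq\{1,\dots,n\}$. The MOILP case is $J=\{1,\dots,n\}$. Throughout, $F(P)$ is assumed bounded, and hence compact. Vector inequalities hold in every component, so $u<v$ means $u_k<v_k$ for all $k$. We fix weights $\lambda>0$ and steps $f>0$ in $\mathbb R^p$.

**Definition 1.** *A point $x'\in F(P)$* dominates *$x\in F(P)$ if $Cx'\ge Cx$ and $Cx'\ne Cx$. If no point dominates $x$, then $x$ is* efficient *and $Cx$ is* non-dominated.

The following fact is classical (see [11, Prop. 1]).

**Proposition 1.** *A maximizer of $\lambda^tCx$ over $F(P)$, subject to any lower bounds on the components of $Cx$, is efficient.*

*Proof.* A point dominating it would satisfy the same bounds and have a larger weighted value. □

### 2.1. Algorithm

Let $x^1,\dots,x^l$ be the solutions found so far, and put $z^s=Cx^s$. A point $x$ *meets* the pair $(k,s)$ if

$$(Cx)_k\ \ge\ z^s_k+f_k. \tag{1}$$

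A *selection* is a set $K\subseteq\{1,\dots,p\}\times\{1,\dots,l\}$. Testing it means solving

$$(P_K):\ \max\{\lambda^tCx:\ x\in F(P),\ x\text{ meets every pair in }K\}.$$

This is the subproblem of [11], where only the largest bound on each objective is written. By compactness, $(P_K)$ either has an optimal solution or is infeasible. In the second case we say that $K$ *fails*.

The auxiliary problem $(L)$ asks for a selection $K$, with indicator variables $y^s_k$, subject to three kinds of constraints.

**(a) Improvement constraints.** For each $s\le l$, the set $K$ contains some pair $(k,s)$. That is, $\sum_k y^s_k\ge1$.

**(b) Cuts.** For each selection $H$ that has already failed, $H\not\subseteq K$. That is, $\sum_{(k,s)\in H}y^s_k\le |H|-1$. (These have the form of combinatorial Benders cuts [2].)

**(c) Order constraints.** Any of the inequalities $y^s_k\le y^r_k$ with $z^s_k\ge z^r_k$ may be imposed.

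The preliminary algorithm of [11] imposes no order constraints. The modified algorithm sorts the solutions by each objective and imposes those between neighbours. Both are instances of the following procedure.

1. Set $l=0$, with no constraints in $(L)$.
2. If $(L)$ is infeasible, *stop*. Otherwise take any solution $K$ of $(L)$ and test it.
3. If $K$ fails, add its cut to $(L)$ and go to step 2.
4. Otherwise let $x^{l+1}$ be optimal to $(P_K)$ and increase $l$ by one. Add the new improvement constraint and any desired order constraints, and go to step 2.

The first test has $K=\emptyset$ and is the initial weighted problem of [11]. In later tests, [11] takes a solution $K$ of least cardinality. The proofs below allow any choice.

### 2.2. Termination and completeness

**Proposition 2.** *The algorithm stops, and the vectors $z^1,\dots,z^l$ are distinct.*

*Proof.* Partition $\mathbb R^p$ into a grid of half-open boxes with sides $f_1,\dots,f_p$. The bounded set $\{Cx:x\in F(P)\}$ intersects finitely many cells, say $N$. If $s<t$, then by (a) the point $x^t$ meets some pair $(k,s)$, so $z^t_k\ge z^s_k+f_k$. Thus the outputs lie in different cells, and at most $N$ tests succeed. All selections are therefore subsets of $\{1,\dots,p\}\times\{1,\dots,N\}$, and by (b) none fails twice. □

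**Proposition 3.** *When the algorithm stops, each $x\in F(P)$ satisfies $Cx<z^s+f$ for some $s\le l$.*

*Proof.* Let $T$ be the set of all pairs that $x$ meets. It satisfies (b), because $H\subseteq T$ makes $x$ feasible to $(P_H)$. It satisfies (c), because $z^s_k\ge z^r_k$ makes (1) for $(k,s)$ imply (1) for $(k,r)$. Since $(L)$ is infeasible, $T$ violates (a). So for some $s$ the point $x$ meets no pair $(k,s)$, which says that $Cx<z^s+f$. □

**Theorem 1.** *Let $(P)$ be a multiple objective mixed integer linear program with a bounded feasible set, and let $\lambda>0$ and $f>0$. With or without order constraints, the algorithm stops after finitely many tests and returns distinct non-dominated vectors. If all variables are integer, $C$ is an integer matrix and $f=(1,\dots,1)$, then it returns every non-dominated vector.*

*Proof.* Propositions 1 and 2 give the first assertion. For the second, let $x$ be efficient. Between integer vectors, the inequality $Cx<z^s+f$ of Proposition 3 means $Cx\le z^s$. Since $x^s$ does not dominate $x$, we get $Cx=z^s$. □

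This completes the proof. The two remarks below are not used in it.

**Remark 1.** The numerical estimate inside the termination proof of [11] is not lost. Suppose $F(P)\neq\emptyset$ and put $m_k=\min_{x\in F(P)}(Cx)_k$. That estimate is $l\le\operatorname{vol}(W)/\prod_kf_k$, where

$$W=\{z:\ m-f\le z\le Cx\ \text{for some } x\in F(P)\}.$$

Place a vertex of the grid at $m$, and let each cell contain its lower corner. The $N$ cells counted in Proposition 2, translated by $-f$, are disjoint subsets of $W$. Hence $l\le N\le \operatorname{vol}(W)/\prod_kf_k$.

**Remark 2.** Linearity plays no part. Provided the subproblems are solved exactly, Propositions 1–3 hold for any vector objective whose set of feasible values is compact. If those values lie in $\mathbb Z^p$, unit steps give a complete enumeration.

## 3. Numerical example

To illustrate Proposition 3, we run the example of [11] with larger steps:

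$$\text{“max”}\ \{(x_1-2x_2,\ -x_1+3x_2):\ x_1\le 2x_2,\ x_1,x_2\in\{0,1,2\}\}.$$

Its non-dominated vectors are $(0,1)$, $(-1,2)$, $(-2,4)$, $(-3,5)$ and $(-4,6)$. Take $\lambda=(4,3)$ and $f=(2,2)$, and impose all order constraints. Table 1 shows one run.

**Table 1.** Tests made with $f=(2,2)$.

| Selection $K$ | Bounds on $z=Cx$ | Outcome |
|---|---|---|
| $\emptyset$ | none | $z^1=(-2,4)$ |
| $\{(1,1)\}$ | $z_1\ge0$ | $z^2=(0,1)$ |
| $\{(2,1),(2,2)\}$ | $z_2\ge6$ | $z^3=(-4,6)$ |
| $\{(1,1),(1,2),(1,3)\}$ | $z_1\ge2$ | fails |
| $\{(1,1),(1,3),(2,2)\}$ | $z_1\ge0,\ z_2\ge3$ | fails |
| $\{(1,3),(2,1),(2,2)\}$ | $z_1\ge-2,\ z_2\ge6$ | fails |
| $\{(2,1),(2,2),(2,3)\}$ | $z_2\ge8$ | fails |

Every selection satisfying (a) and (c) now contains one of the four failed sets, so the algorithm stops. The two omitted vectors $(-1,2)$ and $(-3,5)$ have $T=\{(1,3)\}$ and $T=\{(2,2)\}$, respectively. Both sets satisfy (b) and (c), and neither has a pair with $s=1$. Accordingly, both vectors lie strictly below $z^1+f=(0,6)$.

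## 4. Conclusions

On a bounded feasible set, the correctness of the algorithm rests on two observations. The improvement constraints put the outputs in different grid cells, which gives termination. The other constraints hold for the set of pairs met by any feasible point, so $(L)$ cannot become infeasible until every such point is less than one step above some output.

The second observation also gives the step parameter a meaning: $f_k$ is a strict upper bound on the loss in objective $k$ when a feasible solution is replaced by a suitable output. The argument bounds the number of tests only by $N+2^{pN}$, and it makes no claim about running times in practice.

## References

[1] G. Ceyhan, M. Köksalan and B. Lokman, Finding a representative nondominated set for multi-objective mixed integer programs. *Eur. J. Oper. Res.* **272** (2019) 61–77.

[2] G. Codato and M. Fischetti, Combinatorial Benders' cuts for mixed-integer linear programming. *Oper. Res.* **54** (2006) 756–766.

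[3] A. Crema, *Disjunctive programming for bi-objective combinatorial optimization problems with integer data and box uncertainty*. arXiv:2611.37017 (2026).

[4] R. Ehlers, *Computing the complete Pareto front*. arXiv:1512.05207 (2015).

[5] M. Joswig and G. Loho, *Monomial tropical cones for multicriteria optimization*. arXiv:1707.09305 (2017).

[6] K. Klamroth, R. Lacour and D. Vanderpooten, On the representation of the search region in multi-objective optimization. *Eur. J. Oper. Res.* **245** (2015) 767–778.

[7] D. Klein and E. Hannan, An algorithm for the multiple objective integer linear programming problem. *Eur. J. Oper. Res.* **9** (1982) 378–385.

[8] M. Laumanns, L. Thiele, K. Deb and E. Zitzler, Combining convergence and diversity in evolutionary multiobjective optimization. *Evol. Comput.* **10** (2002) 263–282.

[9] C.H. Papadimitriou and M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, in *Proc. 41st IEEE Symposium on Foundations of Computer Science* (2000) 86–92.

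[10] J. Sylva and A. Crema, A method for finding the set of non-dominated vectors for multiple objective integer linear programs. *Eur. J. Oper. Res.* **158** (2004) 46–55.

[11] J. Sylva and A. Crema, Enumerating the set of non-dominated vectors in multiple objective integer linear programming. *RAIRO-Oper. Res.* **42** (2008) 371–387.
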